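# Oracle Hardness Does Not Lift to Levin NP-Hardness, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dobzinski and Vondrák turned a broad family of value-oracle lower bounds for submodular optimization into computational hardness results, by a reduction from Unique-SAT. We show that the passage through uniqueness cannot in general be replaced by an ordinary witness-preserving reduction.

Our main example is sparsest cut for a symmetric submodular function on $n$ elements, given by a circuit. Unless $NP=RP$, this problem has no polynomial-time $n^{1/3-\epsilon}$-approximation. Yet if one-way functions exist, no Levin reduction from SAT proves hardness even within $C\log^3 n$, for an absolute constant $C$. This includes randomized reductions that preserve each witness with only inverse-polynomial probability. We also prove an unconditional barrier for black-box encodings that remain submodular for every set of witnesses.

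Both barriers extend, with gap $C\log^4 n$, to branch-width and linear width. They therefore apply to explicit problems such as the rank-width of a graph.

**Keywords:** Inapproximability, submodular function, Levin reduction, sparsest cut, rank-width

## 1. INTRODUCTION

We study whether value-oracle lower bounds predict what is NP-hard once the objective function is written down.

A *connectivity function* on a ground set $V$, $|V|=n$, is a submodular function $f$ with $f(\emptyset)=0$ and $f(S)=f(\overline S)$. Examples include cuts in graphs and hypergraphs, matroid connectivity, and cut-rank. The *sparsest cut* problem asks for a set minimizing $f(S)/(|S||\overline S|)$. Svitkina and Fleischer [20] settled its query complexity: with polynomially many value queries, the best approximation factor is $\Theta(\sqrt{n/\log n})$.

Dobzinski and Vondrák [6] introduced a method for moving such lower bounds to succinctly represented functions, and applied it to every symmetry gap in submodular maximization. They hide the optimal solution in a codeword that encodes the satisfying assignment of a formula. The resulting function is guaranteed to be submodular only when the formula has at most one satisfying assignment. The proof therefore passes through the Valiant–Vazirani theorem [22].

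This looks like a technicality, and one might expect an ordinary gap reduction to give the same factor. Such reductions, including the standard PCP-based ones, are *Levin reductions*. They efficiently turn each satisfying assignment into a good solution, and each approximately good solution back into a satisfying assignment. We show that this expectation can fail by an exponential margin.

**Theorem:** (informal) Consider sparsest cut for connectivity functions given by circuits. There is an absolute constant $C$ such that:

1. Unless $NP=RP$, there is no polynomial-time $n^{1/3-\epsilon}$-approximation, for any constant $\epsilon>0$.
2. If one-way functions exist, there is no Levin reduction from SAT with gap $C\log^3 n$.
3. Unconditionally, a black-box encoding with gap $C\log^3 n$ can hide only polynomially many candidate witnesses, if it tests polynomially many candidates per value and yields a connectivity function for every set of witnesses.

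So approximation within a polynomial factor is as hard as all of NP, but under a basic cryptographic assumption this cannot be shown by the usual kind of reduction. The formal statements are Theorems 3.1, 4.3 and 4.4. They also cover branch-width and linear width, with $n^{2/11-\epsilon}$ in item 1 and $C\log^4 n$ in items 2 and 3.

### Applications of the Main Theorem

A barrier for circuits is also a barrier for every efficiently computable class of connectivity functions.

**Corollary:** If one-way functions exist, there is no Levin reduction from SAT with gap $C\log^4 n$ to any of the following problems.

1. The rank-width or the linear rank-width of an $n$-vertex graph [18].
2. The branch-width of an $n$-element matroid given by a matrix over a finite field.
3. The trellis-width of a linear code of length $n$, which is the path-width of its matroid [12].

We know of no polynomial-time polylogarithmic approximation for these problems. Under the same assumption, the corollary says that if they have none, Levin reductions cannot prove it.

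Our results have three limits. They do not exclude reductions that are neither Levin nor black-box. They do not decide whether uniqueness is needed for the constant-factor maximization results of [6]. Finally, our polynomial hardness is for circuits, and we do not claim it for the explicit problems in the corollary.

**Related work.** For graphs, NP-hardness of uniform sparsest cut within every constant factor was recently announced [17]. Bonnet [2] builds on this for treewidth and related parameters. Branch-width of integer-valued connectivity functions is fixed-parameter tractable [13].

Barriers to Levin reductions are known in meta-complexity. Mazor and Pass [16] prove one for gap versions of the minimum circuit size problem, assuming indistinguishability obfuscation and subexponentially secure one-way functions. Goldberg, Juvekar and Kabanets [9] give problems that are NP-hard under randomized reductions but not under Levin reductions, assuming subexponentially secure obfuscation and a hypothesis from proof complexity. Our separation concerns a classical optimization problem and needs only one-way functions. Dell et al. [5] limit the success probability of witness isolation itself, whereas our problems have no uniqueness requirement in their definition.

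We borrow several ideas. The combination of signatures with Levin reductions is due to Ullman and Vadhan [21], following Dwork et al. [7]. They use known reductions to rule out private algorithms, and we use an algorithm to rule out reductions. Viewing rounding as the combination of many solutions follows Barak, Kelner and Steurer [1]. One-bit access to samples is a standard model for statistical algorithms [8]. Our rounding starts from a bound on a connectivity function over the Boolean algebra generated by a few sets. A bound of this kind underlies the universal set families of Chekuri, Ueltzen and Vondrák [4]. The hardness proof in Section 3 adapts the method of [6] to the instances of [20].

### Our Approach

**One cut can be hidden, but many unrelated cuts cannot.** If $S$ is any Boolean combination of $A_1,\dots,A_t$, then $f(S)\le\sum_i f(A_i)$. Now $O(\log n)$ unrelated bisections generate all subsets of $V$. So if a formula has many satisfying assignments and each plants its own cheap bisection, then every bisection becomes fairly cheap.

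**Rounding from statistics.** A reduction could avoid this by planting highly correlated cuts, so we must handle an arbitrary distribution over sparse cuts. We show that it suffices to estimate, for each pair of elements, the probability that the pair is separated. These probabilities form a metric. A chaining argument bounds $f$ on the level sets of functions that are Lipschitz in this metric, and Bourgain's embedding supplies a function whose level sets separate many pairs. The resulting algorithm finds a sparse cut while reading *only one bit from each sampled cut*.

**From rounding to forgery.** Apply a supposed Levin reduction to a formula whose witnesses are signed messages. Each signature becomes a sparse cut. From one bit of each cut we compute another sparse cut, which the reduction turns back into a signed message. If the message is new, we have a forgery. If it is old, we have recovered a signature from one bit of information about it, and a forger could have guessed that bit.

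## 2. PRELIMINARIES

Throughout, $n\ge2$ and $\log$ is to base 2. A set *separates* $u$ and $v$ if it contains exactly one of them.

### 2.1 Connectivity Functions

A connectivity function is nonnegative, since $2f(S)\ge f(\emptyset)+f(V)=0$. Hence $f(S\cup T)\le f(S)+f(T)$. Its Lovász extension is
$$\hat f(g)=\int_{-\infty}^{\infty} f(\{v: g(v)>\tau\})\,d\tau ,\qquad g\in\mathbb R^V.$$
It vanishes on constants and satisfies $\hat f(g+g')\le\hat f(g)+\hat f(g')$ [15].

We consider three minimization problems.

- *Sparsest cut.* A solution is a set $\emptyset\ne S\ne V$. Its cost is $f(S)/(|S||\overline S|)$.
- *Branch-width.* A solution is a tree with leaf set $V$ whose internal nodes have degree 3. Each edge defines a cut of $V$, and the cost is the largest value of $f$ on these cuts.
- *Linear width.* A solution is an ordering of $V$. Its cuts are its prefixes, and the cost is the largest value of $f$ on these cuts.

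In each case the cost is determined by at most $2n$ values of $f$. A *succinct instance* is a circuit with rational output that is promised to compute a connectivity function.

FACT 2.1. *Let $W\subseteq V$ with $|W|\ge2$. Every tree or ordering as above has a cut $A$ with $|W|/3\le|A\cap W|\le2|W|/3$.*

PROOF. In an ordering, take a prefix containing $\lfloor|W|/2\rfloor$ elements of $W$. If a tree has no such cut, direct each edge toward the side containing more than $2|W|/3$ elements of $W$. Some node is a sink. It is not a leaf, because $|W|\ge2$. It is not internal, because each of its three branches would contain fewer than $|W|/3$ elements of $W$. □

### 2.2 Levin Reductions

DEFINITION 2.2 (LEVIN REDUCTION). *A Levin reduction from SAT with gap $\alpha(n)$ consists of a polynomial $p$ and polynomial-time algorithms $R,P,X$. All three receive a formula $\phi$ and the same random string $\rho$. The algorithm $R$ outputs a circuit $f$ and a threshold $\theta\ge0$.*

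*Call $\rho$ sound for $\phi$ if $f$ is a connectivity function and $X(\phi,\rho,A)$ satisfies $\phi$ for every solution $A$ of cost at most $\alpha(n)\theta$. We require, for every $\phi$ and every satisfying assignment $w$,*
$$\Pr_\rho\big[\rho\text{ is sound and }P(\phi,\rho,w)\text{ is a solution of cost at most }\theta\big]\ge 1/p(|\phi|).$$

The usual deterministic notion is the case $p=1$. The definition allows the reduction to violate the promise on most random strings. It also covers reductions that output polynomially many instances such that each witness is served by one of them, since we may pick an instance at random. It does not cover isolation, which may retain a prescribed witness as the only one with exponentially small probability.

### 2.3 Codes, Embeddings and Signatures

We use the following known results.

THEOREM 2.3 (VALIANT–VAZIRANI [22]). *There is a randomized polynomial-time map on formulas that preserves unsatisfiability, and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability.*

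THEOREM 2.4 (GURUSWAMI–RUDRA [11]). *Fix $\gamma>0$. For all $m$ and $0<\delta<1/2$ there is a binary linear code $E:\{0,1\}^m\to\{0,1\}^N$ with $N\le \mathrm{poly}(m)/\delta^{3+\gamma}$. In time $\mathrm{poly}(m,1/\delta)$ one can construct the code, and list all messages whose codewords are within distance $(\frac12-\delta)N$ of a given word.*

THEOREM 2.5 (BOURGAIN [3]; SEE [14]). *Let $d$ be a pseudometric on $V$. Choose $s$ uniformly from $\{1,\dots,\lfloor\log n\rfloor+1\}$, and put each element into $B$ independently with probability $2^{-s}$. Let $g(v)=d(v,B)$, or $g\equiv0$ if $B$ is empty. Then $\mathbf E|g(u)-g(v)|\ge c_0\,d(u,v)/\log n$ for all $u,v$, where $c_0>0$ is an absolute constant.*

THEOREM 2.6 (ROMPEL [19]; SEE [10, CH. 6]). *If one-way functions exist, there is a stateless signature scheme with deterministic verification that accepts all honest signatures and has the following property. A polynomial-time adversary, given the verification key and a signing oracle, has negligible probability of producing a valid signature on a message that it did not submit to the oracle.*

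## 3. WARMUP: POLYNOMIAL HARDNESS FROM UNIQUE-SAT

We first show that the three problems are hard to approximate within polynomial factors. The construction is also the model for the black-box encodings of Section 4.

THEOREM 3.1. *Fix $\epsilon>0$. Unless $NP=RP$, no polynomial-time algorithm for succinct instances approximates sparsest cut within $n^{1/3-\epsilon}$, or branch-width or linear width within $n^{2/11-\epsilon}$.*

**The functions.** Let $\phi$ have $m$ variables. We choose an integer $k\ge1$ and a rational $\delta$ later, with $q=2^k$ and $1/\delta$ polynomial in $m$. Take the code $E$ of Theorem 2.4 for messages of length $km$, and set
$$V=[N]\times\mathbb F_2^k,\qquad n=qN,\qquad b=2\delta Nq\,2^{\lceil k/2\rceil}.$$

For $a\in\mathbb F_2^k$ and $z\in\{0,1\}^m$, write $a\otimes z=(a_1z,\dots,a_kz)$. Since $E$ is linear, $z$ determines vectors $y_1,\dots,y_N\in\mathbb F_2^k$ with $a\cdot y_i=E(a\otimes z)_i$ for all $a$. Give the element $(i,x)$ the *color* $x+y_i$. Each color class has $N$ elements.

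Arrange the $q$ colors on a fixed path whose edges have weight $b$. Join each element to its color by an edge of weight 1. Let $f_z(S)$ be the minimum weight of a cut in this tree that separates $S$ from $V\setminus S$:
$$f_z(S)=\min_{T\subseteq\mathbb F_2^k}\big(b\,|\partial T|+|S\,\triangle\, V_T|\big).$$
Here $\partial T$ is the set of path edges leaving $T$, and $V_T$ is the set of elements with colors in $T$.

Minimizing a graph cut function over some of its vertices preserves symmetry and submodularity. So $f_z$ is a connectivity function, and it is computable in polynomial time from $z$. The choices $T=\emptyset$ and $T=\mathbb F_2^k$ show that
$$f_z(S)\le f_\emptyset(S):=\min\{|S|,|\overline S|\}.$$
For $k=1$, these are the functions of [20] up to scaling.

LEMMA 3.2. *From $S$ alone one can compute in polynomial time a list that contains every $z$ with $f_z(S)\ne f_\emptyset(S)$.*

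PROOF. Fix such a $z$. Let $s_c$ be the number of elements of $S$ of color $c$, and let $\bar s=|S|/q$. Every $T$ satisfies
$$|S\triangle V_T|\ge\sum_c\min\{s_c,N-s_c\}\ge f_\emptyset(S)-\sum_c|s_c-\bar s|.$$
Since $f_z(S)<f_\emptyset(S)$, an optimal $T$ cuts a path edge. Therefore $\sum_c|s_c-\bar s|>b$.

Put $\Delta_a=\sum_c s_c(-1)^{a\cdot c}$. By Cauchy–Schwarz and Parseval,
$$b^2<q\sum_c(s_c-\bar s)^2=\sum_{a\ne0}\Delta_a^2 .$$
Hence $|\Delta_a|>b/\sqrt q\ge2\delta Nq$ for some $a\neq0$. We can write
$$\Delta_a=q\sum_{i=1}^N r_i(-1)^{E(a\otimes z)_i},\qquad r_i=\frac1q\sum_{x:(i,x)\in S}(-1)^{a\cdot x}\in[-1,1],$$
and the numbers $r_i$ depend only on $S$ and $a$.

For $\tau\in[-1,1]$, form the word whose $i$-th entry is $+1$ if $r_i>\tau$ and $-1$ otherwise. There are at most $N+1$ such words, and their average over a uniform $\tau$ is $(r_i)_i$. So one of them, or its negation, has inner product greater than $2\delta N$ with $((-1)^{E(a\otimes z)_i})_i$. That word is within distance $(\frac12-\delta)N$ of the codeword.

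We list-decode all these words and their negations, for every $a\ne0$, and output all length-$m$ blocks of the decoded messages. The output includes $z$. □

PROOF OF THEOREM 3.1. Consider the circuit that, given $S$, tests every string in the list of Lemma 3.2 against $\phi$. It outputs $f_z(S)$ for the first satisfying $z$ that it finds, and $f_\emptyset(S)$ if it finds none. It computes $f_\emptyset$ when $\phi$ is unsatisfiable, and $f_z$ when $z$ is the only satisfying assignment. In what follows, $\gamma$ is a small constant and $D$ is a large constant, both depending on $\epsilon$, and $m$ is sufficiently large.

For sparsest cut, take $k=1$ and $\delta=m^{-D}$, so that $b=8\delta N$. A color class has cost at most $b/N^2=16\delta/n$ under $f_z$. Every cut has cost greater than $1/n$ under $f_\emptyset$. Since $n\le\mathrm{poly}(m)/\delta^{3+\gamma}$, the ratio exceeds $n^{1/3-\epsilon}$.

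For the two widths, take $k$ even with $q=\Theta(m^D)$, and $\delta=q^{-3/2}$, so that $b=2N$. Order the elements by the positions of their colors on the path. Every prefix has value at most $b+N=3N$ under $f_z$. The caterpillar tree with this leaf order adds only singleton cuts, which have value at most 1. So both widths of $f_z$ are at most $3N$. By Fact 2.1, both widths of $f_\emptyset$ are at least $qN/3$. Since $n\le\mathrm{poly}(km)\,q^{11/2+3\gamma/2}$, the ratio $q/9$ exceeds $n^{2/11-\epsilon}$.

To decide SAT, apply Theorem 2.3 and run the approximation algorithm, with a time limit, on the resulting circuit. Accept if it returns a solution of cost at most $1/n$ for sparsest cut, or less than $n/3$ for the widths. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with inverse-polynomial probability. Repetition gives $NP=RP$. □

## 4. BARRIERS FROM ONE-BIT ROUNDING

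Both barriers follow from one algorithmic property.

DEFINITION 4.1 (ONE-BIT ROUNDING). *A one-bit rounding algorithm is a randomized polynomial-time algorithm with a value oracle for $f$ and a sampling oracle for a distribution $\mu$ over solutions. In a sampling call it submits a Boolean circuit $\psi$ and receives the single bit $\psi(A)$, for a fresh sample $A\sim\mu$. It makes at most $\mathrm{poly}(n)$ calls, whatever the answers are.*

*The algorithm has factor $\alpha(n)$ if the following holds. Whenever $f$ is a connectivity function and $\mu$ is supported on solutions of cost at most $\theta$, it outputs a solution of cost at most $\alpha(n)\theta$ with probability at least $1/2$.*

THEOREM 4.2. *There is an absolute constant $C\geq 1$ such that sparsest cut has a one-bit rounding algorithm with factor $\alpha(n)=C\log^3n$, and branch-width and linear width have such algorithms with factor $\alpha(n)=C\log^4n$.*

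In the next two theorems, fix one of the three problems and let $\alpha$ be its factor from Theorem 4.2.

THEOREM 4.3. *If one-way functions exist, there is no Levin reduction from SAT to the problem with gap $\alpha(n)$.*

THEOREM 4.4. *Let $\mathcal U$ be a finite set of candidates, and let $f_Z$ be a connectivity function on $V$ for every $Z\subseteq\mathcal U$. Suppose that for each $S$, the value $f_Z(S)$ is computed by a decision tree of depth at most $\ell$ whose queries have the form "is $z\in Z$?". Suppose also that $f_\emptyset$ has no solution of cost at most $\alpha(n)\theta$.*

*Then there are at most $\ell\cdot n^{O(1)}$ candidates $z$ for which $f_{\{z\}}$ has a solution of cost at most $\theta$. The exponent is an absolute constant.*

The construction of Section 3 defines $f_Z$ for $|Z|\le1$. It has $2^m$ candidates, while $n$ and $\ell$ are polynomial in $m$. By Theorem 4.4, it cannot be extended to all witness sets $Z$ with polynomial $\ell$. The same holds for every other construction with such parameters.

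We first derive Theorems 4.3 and 4.4 from Theorem 4.2. We then prove Theorem 4.2, for sparsest cut in Section 4.3 and for the widths in Section 5.

### 4.1 The proof for Levin reductions

PROOF OF THEOREM 4.3. Suppose that $(R,P,X)$ is a Levin reduction with gap $\alpha$. Take the signature scheme of Theorem 2.6, with security parameter $\lambda$ and $\lambda$-bit messages.

Given a verification key, the Cook–Levin construction produces a formula $\phi$ whose satisfying assignments encode the valid message–signature pairs. Assignments and pairs can be converted into one another in polynomial time. Let $p=\mathrm{poly}(\lambda)$ bound the polynomial in Definition 2.2 on these formulas. Let $t=\mathrm{poly}(\lambda)$ bound the number of sampling calls that the rounding algorithm makes on the instances produced by $R$. Put $K=8pt$.

**An experiment.** Generate the keys and $\rho$, and compute $(f,\theta)=R(\phi,\rho)$. Choose independent uniform messages $m_1,\dots,m_K$ and sign them independently. Use $P$ to turn the $i$-th signed message into a string $A_i$. Call $A_i$ *good* if it is a solution of cost at most $\theta$. This can be tested in polynomial time.

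Run the rounding algorithm on $f$. To answer a sampling call $\psi$, take unused strings $A_i$ in order. The *symbol* of $A_i$ is $\psi(A_i)$ if $A_i$ is good, and $\bot$ otherwise. Return the first symbol different from $\bot$, and abort if the strings run out. Finally, apply $X$ to the output of the algorithm. The experiment *succeeds* if this yields a valid pair $(m^*,\sigma^*)$.

We bound the probability of success. Let $\pi$ be the probability that $A_1$ is good, conditioned on the keys and $\rho$. Averaging Definition 2.2 over keys and signed messages gives
$$\mathbf E[\pi\cdot\mathbf 1_{\rho\text{ is sound}}]\ge1/p .$$
So with probability at least $1/(2p)$, the string $\rho$ is sound and $\pi\ge1/(2p)$. Fix keys and $\rho$ with this property.

With an unlimited supply of strings, our answers would exactly simulate the sampling oracle for the distribution of $A_1$ conditioned on being good. The algorithm would then return a solution of cost at most $\alpha\theta$ with probability at least $1/2$. It would consume at most $2pt$ strings in expectation, and so more than $K$ strings with probability at most $1/4$. By soundness, the experiment succeeds with overall probability at least $1/(8p)$.

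**The forger.** Given the verification key, the forger chooses $\rho$, the $K$ messages, and a uniform index $i\in[K]$. It requests signatures on $m_j$ for all $j\ne i$. It then runs the experiment, using a uniformly random element of $\{0,1,\bot\}$ as the symbol of $A_i$.

For the analysis, imagine that $m_i$ is signed as well. That signature affects the experiment only through the symbol of $A_i$. Hence, conditioned on $i$ and on all the randomness of the experiment, the forger reproduces the experiment with probability at least $1/3$.

The messages are distinct except with probability $K^22^{-\lambda}$. If they are distinct and the experiment succeeds, then at least one index $i$ satisfies $m^*\notin\{m_j:j\ne i\}$. The forger therefore outputs a valid signature on an unrequested message with probability at least
$$\frac1{3K}\left(\frac1{8p}-K^22^{-\lambda}\right).$$
This is not negligible, which contradicts Theorem 2.6. □

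### 4.2 The proof for black-box encodings

PROOF OF THEOREM 4.4. Let $G$ be the set of candidates in question and $M=|G|$. We may assume that $M\geq 1$. For each $z\in G$, fix a solution $A_z$ of cost at most $\theta$ under $f_{\{z\}}$.

Modify the rounding algorithm so that it ends by computing the cost of its output. Let $t=\mathrm{poly}(n)$, $t\ge2n$, bound its total number of calls, and put $K=4t^2$. Choose $z_1,\dots,z_K$ independently and uniformly from $G$, and let $Z=\{z_1,\dots,z_K\}$. Let $\mu$ be the distribution of $A_{z_i}$ for a uniform $i\in[K]$. We implement its sampling oracle by choosing $t$ independent uniform indices in advance.

Computing the cost of $A_{z_i}$ under $f_{\{z_i\}}$ examines at most $t\ell$ candidates, and these depend only on $z_i$. If they include no $z_j$ with $j\neq i$, then $A_{z_i}$ has the same cost under $f_Z$. This holds for all $i$, except with probability at most $K^2t\ell/M$. So with probability at least $\frac12-K^2t\ell/M$, the algorithm run on $f_Z$ outputs a solution of cost at most $\alpha\theta$ under $f_Z$.

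Now consider a second run with the same coins, the same indices and the same solutions $A_{z_i}$, in which value queries are answered by $f_\emptyset$. If its decision trees examine no member of $Z$, the two runs coincide. The output then has the same cost under $f_Z$ and $f_\emptyset$, and this cost exceeds $\alpha\theta$. Hence the second run examines a member of $Z$ with probability at least $\frac12-K^2t\ell/M$.

We bound the same probability from above. The $t$ indices are distinct except with probability at most $t^2/(2K)=1/8$. Fix distinct indices, the coins, an $i\in[K]$, and all $z_j$ with $j\ne i$. The second run depends on $z_i$ through at most one bit. It therefore has at most two possible transcripts, which together examine at most $2t\ell$ candidates. The probability that $z_i$ is among them is at most $2t\ell/M$. A union bound over $i$ gives
$$\frac12-\frac{K^2t\ell}{M}\le\frac18+\frac{2Kt\ell}{M}.$$
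Thus $M\le3(K^2+2K)t\ell=\ell\cdot n^{O(1)}$. □

### 4.3 Rounding sparse cuts

The *atoms* of sets $A_1,\dots,A_t$ are the maximal groups of elements that none of these sets separates. We start with the inequality mentioned in the introduction (see [4, Section 2.2]), and include a short proof.

LEMMA 4.5. *If $f$ is a connectivity function and $S$ is a union of atoms of $A_1,\dots,A_t$, then $f(S)\le\sum_{i=1}^tf(A_i)$.*

PROOF. For a set $A$, define
$$h(Y)=\tfrac12\big[f(Y\cap A)+f(Y\cup A)+f(Y\cap\overline A)+f(Y\cup\overline A)\big]-f(A).$$
Each term is submodular in $Y$. By the symmetry of $f$, the bracket is the sum of the values of $f$ on the four sets $Y\cap A$, $Y\cap\overline A$, $\overline Y\cap A$ and $\overline Y\cap\overline A$. So $h$ is symmetric. Substitution gives $h(\emptyset)=h(A)=0$, and thus $h$ is a connectivity function.

By submodularity, the bracket is at most $2f(Y)+2f(A)$. By subadditivity, it is at least $f(Y)+f(\overline Y)=2f(Y)$. Therefore
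$$f(Y)-f(A)\le h(Y)\le f(Y)\qquad\text{for all }Y.$$

Apply this operation successively with $A_1,\dots,A_t$. The functions only decrease and remain nonnegative. Step $i$ lowers each value by at most $f(A_i)$, and the final function vanishes on every $A_i$. The zero sets of a connectivity function are closed under union and complement, so the final function vanishes on $S$. The inequality follows. □

The rounding algorithm never sees a whole sample, so it cannot compute atoms. The next lemma replaces atoms by a condition on pairs of elements. For a distribution $\mu$ over subsets of $V$, define the pseudometric
$$d_\mu(u,v)=\Pr_{A\sim\mu}[A\text{ separates }u\text{ and }v].$$

LEMMA 4.6. *Let $f$ be a connectivity function and $L\ge0$ an integer. Suppose that the values of $g\in\mathbb R^V$ are multiples of $2^{-L}$, and that $|g(u)-g(v)|\le d_\mu(u,v)$ for all $u,v$. Then*
$$\hat f(g)\le4\lceil2\ln n\rceil(L+1)\cdot\mathbf E_{A\sim\mu}[f(A)].$$

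PROOF. Put $\kappa=\lceil2\ln n\rceil$, and draw $A_1,A_2,\dots$ independently from $\mu$. For $0\le j\le L$, let $\mathcal P_j$ be the partition of $V$ into the atoms of the first $\kappa2^j$ samples. Let $\mathcal E$ be the event that, for every $j$, any two elements in the same part of $\mathcal P_j$ are at distance less than $2^{-j}$.

Consider a pair at distance at least $2^{-L}$, and the least $j\geq 0$ for which its distance is at least $2^{-j}$. If $\mathcal P_j$ separates the pair, so do all later partitions. The probability that it does not is at most
$$(1-2^{-j})^{\kappa2^j}\le e^{-\kappa}\le n^{-2}.$$
A union bound over the pairs gives $\Pr[\mathcal E]\ge1/2$.

Assume that $\mathcal E$ holds. Let $g_j(v)$ be the minimum of $g$ on the part of $\mathcal P_j$ containing $v$, and let $g_{-1}$ be the constant $\min g$. The Lipschitz condition gives
$$g_{j-1}\le g_j\le g\le g_{j-1}+2^{1-j}\qquad(0\le j\le L),$$
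where for $j=0$ we use $d_\mu\le1$. Moreover $g_L=g$, because distinct values of $g$ differ by at least $2^{-L}$.

The function $g_j-g_{j-1}$ takes values in $[0,2^{1-j}]$, and its level sets are unions of parts of $\mathcal P_j$. By Lemma 4.5 and the subadditivity of $\hat f$,
$$\hat f(g)\le\sum_{j=0}^L\hat f(g_j-g_{j-1})\le\sum_{j=0}^L2^{1-j}\sum_{i=1}^{\kappa2^j}f(A_i).$$
The right-hand side is a nonnegative random variable with mean $2\kappa(L+1)\,\mathbf E[f(A)]$. With probability at least $1/2$ it is at least the fixed number $\hat f(g)$. The lemma follows. □

We state the rounding step for an arbitrary set $W$ of terminals, as Section 5 requires. Write $D_W(S)=|S\cap W|\cdot|W\setminus S|$.

LEMMA 4.7. *There are $\beta=O(\log^3n)$ and a randomized polynomial-time algorithm with the following properties. Given $W\subseteq V$ with $|W|\ge2$, it makes $\mathrm{poly}(n)$ value queries and sampling calls, and returns a set $S$ with $D_W(S)\ge1$. Each sampling call asks whether the sample separates a specified pair.*

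*Suppose that $f$ is a connectivity function, and that every $A$ in the support of $\mu$ satisfies $D_W(A)\ge1$ and $f(A)\le\theta D_W(A)$. Then $f(S)\le\beta\theta D_W(S)$ with probability at least $1-1/(2n^2)$.*

PROOF. Let $L=\lceil\log(3n^3)\rceil$ and $\eta=2^{-L}$. The algorithm has four steps.

- For every pair $u,v$, compute an estimate $\tilde d(u,v)$ of $d_\mu(u,v)$ from $O(\eta^{-2}\log n)$ sampling calls.
- Give the pair the length $\max\{0,\ \eta\lfloor\tilde d(u,v)/\eta\rfloor-\eta\}$, and let $d$ be the resulting shortest-path pseudometric.
- Draw $O(\log^2n)$ independent functions $g$ from Theorem 2.5, applied to $d$.
- Among their level sets $S$ with $D_W(S)\ge1$, return one that minimizes $f(S)/D_W(S)$. If there is none, return a singleton in $W$.

By Hoeffding's inequality, all estimates have error at most $\eta$, except with probability $1/(4n^2)$. Assume this. The length of each pair then lies between $d_\mu(u,v)-3\eta$ and $d_\mu(u,v)$. A simple path has fewer than $n$ edges, and $d_\mu$ satisfies the triangle inequality. Hence
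$$d_\mu-3\eta n\le d\le d_\mu .$$

Let $\Sigma$ and $\Sigma'$ be the sums of $d_\mu$ and of $d$ over the unordered pairs in $W$. Then $\Sigma=\mathbf E[D_W(A)]\ge1$ and $\mathbf E[f(A)]\le\theta\Sigma$. Also,
$$\Sigma'\ge\Sigma-\tfrac32\eta n^3\ge\Sigma/2 .$$

Every sampled $g$ has values that are multiples of $\eta$, and satisfies $|g(u)-g(v)|\le d(u,v)\le d_\mu(u,v)$. Write $S_\tau=\{v:g(v)>\tau\}$. Lemma 4.6 gives
$$\int f(S_\tau)\,d\tau\le4\lceil2\ln n\rceil(L+1)\,\theta\Sigma. \tag{1}$$
On the other hand,
$$\int D_W(S_\tau)\,d\tau=\sum_{\{u,v\}\subseteq W}|g(u)-g(v)|. \tag{2}$$

The quantity (2) is at most $\Sigma'$, and its mean is at least $c_0\Sigma'/\log n$. So with probability at least $c_0/(2\log n)$, it is at least $c_0\Sigma'/(2\log n)\ge c_0\Sigma/(4\log n)$. Except with probability $1/(4n^2)$, this happens for one of the sampled functions.

For that function, compare (1) with (2). Since $f\ge0$, some level set with $D_W(S_\tau)\ge1$ satisfies
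$$\frac{f(S_\tau)}{D_W(S_\tau)}\le\frac{16\lceil2\ln n\rceil(L+1)\log n}{c_0}\,\theta .$$
We take $\beta$ to be the coefficient of $\theta$. □

The case $W=V$ proves Theorem 4.2 for sparsest cut.

## 5. BRANCH-WIDTH AND LINEAR WIDTH

We now finish the proof of Theorem 4.2. Let $\mu$ be supported on trees, or on orderings, of cost at most $\theta$. We follow the standard route from sparse cuts to balanced cuts to recursive decompositions, and check that it needs only one bit from each sample.

**Sparse cuts for any terminal set.** Let $W'\subseteq V$ with $|W'|\ge2$. In a sampled solution, let $A$ be the first cut that is balanced for $W'$ in the sense of Fact 2.1. Finding $A$ does not involve $f$. So a polynomial-size circuit, given the sample, can report whether $A$ separates a specified pair.

We have $f(A)\le\theta$ and $D_{W'}(A)\ge\frac29|W'|^2$. Apply Lemma 4.7 to the distribution of $A$, with threshold $9\theta/(2|W'|^2)$. After complementing the output if necessary, we obtain a set $S$ with
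$$1\le|S\cap W'|\le\frac{|W'|}2,\qquad f(S)\le\frac92\,\beta\theta\,\frac{|S\cap W'|}{|W'|}. \tag{3}$$
The size bounds always hold. The bound on $f(S)$ fails with probability at most $1/(2n^2)$.

**Balanced cuts.** Let $|W|\ge2$. Start with $U=\emptyset$ and $W'=W$. While $|W'|>\frac23|W|$, which implies $|W'|\geq 2$, find $S$ as in (3). Then replace $U$ by $U\cup S$ and $W'$ by $W'\setminus S$.

Each step removes at most half of $W'$, so at the end $\frac13|W|<|W'|\le\frac23|W|$. Thus both $W\cap U$ and $W\setminus U$ have at most $\frac23|W|$ elements. The removed sets $S\cap W'$ are disjoint and have total size less than $\frac23|W|$, while every denominator $|W'|$ in (3) exceeds $\frac23|W|$. By subadditivity,
$$f(U)\le\tfrac92\beta\theta .$$

**The decomposition.** Start with $W=V$, split $W$ into $W\cap U$ and $W\setminus U$, and recurse until all parts are singletons. This gives a rooted binary tree of depth at most $\log_{3/2}n$. It uses Lemma 4.7 at most $n^2$ times, each time with fresh samples. So all uses succeed with probability at least $1/2$.

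Suppressing the root gives a solution for branch-width. Listing the leaves from left to right gives a solution for linear width.

The set of leaves below a node is a Boolean combination of the sets $U$ chosen at the proper ancestors of that node. The prefix ending at a leaf $v$ consists of $v$ and the leaves below the left siblings along the path from the root to $v$. It is therefore a Boolean combination of the sets $U$ on that path. By Lemma 4.5, both solutions have cost at most
$$\tfrac92\,\beta\theta\log_{3/2}n=O(\log^4n)\,\theta .$$
This completes the proof of Theorem 4.2, and hence of Theorems 4.3 and 4.4. □

**Explicit problems.** The cut-rank of a vertex set $S$ in a graph is the rank over $\mathbb F_2$ of the $S\times\overline S$ submatrix of the adjacency matrix. The connectivity of a set $S$ in a matroid with rank function $r$ is $r(S)+r(\overline S)-r(V)$. Both are connectivity functions [18], and circuits for them can be built in polynomial time from the graph or the representing matrix. The parameters in the corollary of Section 1 are the branch-widths and linear widths of these functions. A Levin reduction to any of them is thus a Levin reduction to the corresponding succinct problem, with the same $n$ and the same gap. The corollary follows from Theorem 4.3.
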